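\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large A Short Proof of the Robustness of the Integrable Trajectories of Control Systems with Limited Control Resources}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\textbf{Abstract.}
We consider a control-affine Urysohn integral equation with controls in a closed ball of $L_q$, $1<q<\infty$, and trajectories in $L_p$, $\frac1p+\frac1q=1$. Under Lipschitz, integrability and smallness conditions on the data, Huseyin, Huseyin and Guseinov proved that spending the remaining control resource on a set of small measure changes the trajectories uniformly little. Their proof relies on the compactness of the set of trajectories. We give a short proof without compactness, based on the fact that a single function from $L_p$ dominates all trajectories. It needs a weaker smallness condition and applies to any two admissible controls that agree outside a small set. Under the original conditions it recovers the original threshold for the measure of this set. The theorem on approximation by trajectories that use the whole resource is also reproved.

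\vspace{3mm}

\textbf{Keywords:} Urysohn integral equation, integral constraint, integrable trajectory, robustness, contraction.

\textbf{2020 Mathematics Subject Classification:} 93C23, 45G15, 47H10

\section{Introduction}

An integral equation can describe a controlled process whose trajectories are merely integrable. When the control draws on a finite supply, such as fuel or energy, the natural restriction is a bound on its $L_q$ norm. Such a bound allows a large part of the supply to be spent on a very small set, and one may ask how much this affects the trajectory.

For control-affine Urysohn equations satisfying Conditions 2.A--2.D below, N.~Huseyin, A.~Huseyin and Kh.G.~Guseinov \cite[Theorem 3.1]{hhg} showed that the effect is uniformly small. They deduced that the trajectories which use the whole resource are dense among all trajectories \cite[Theorem 3.2]{hhg}. Related robustness results for integral and differential equations can be found in \cite{hhg21}--\cite{hh23}. All references to statements and proofs in \cite{hhg} are to its arXiv version.

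The proof in \cite{hhg} takes the existence of trajectories and the compactness of the set of trajectories from \cite{hus}. It derives uniform integrability from compactness, approximates the control kernel at $x=0$ by a continuous one, and estimates the $p$-th power of a sum of six terms. A general compactness principle for fixed points of contractions depending on a parameter was later given by Dirr \cite{dirr}.

The point of this note is that robustness requires neither compactness nor approximation. The pointwise inequality which makes the equation a contraction also gives one function $h\in L_p$ that dominates every trajectory. Robustness then follows from the absolute continuity of the integral of one fixed function. Apart from basic integration theory, the proof uses only Banach's fixed point theorem.

The individual tools are classical. The pointwise Lipschitz estimate in (\ref{basic}) is also the first step in \cite{hhg}, and (\ref{res}) is the usual error bound for a contraction (see, e.g., the proof of \cite[Theorem 2.4]{dirr}). In the density theorem we use the control constructed in \cite{hhg}. That theorem also needs the closedness of the set of trajectories, which is due to \cite{hus}. We reprove it by a standard weak convergence argument, of the kind used for bilinear systems by Ball, Marsden and Slemrod \cite{bms}.

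Section 2 states the conditions and constructs the trajectories and their common majorant. Section 3 contains the robustness theorem (Theorem \ref{rob}), its form with the constants of \cite{hhg} (Corollary \ref{orig}), and the density theorem (Theorem \ref{dens}).

\section{Preliminaries}

Let $\Omega\subset\mathbb{R}^k$ be a compact set with Lebesgue measure $\mu(\Omega)>0$. Let $\lambda\geq0$, $r>0$ and $p,q\in(1,\infty)$ with $\frac1p+\frac1q=1$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|\cdot\|_p$ for the $L_p$ norm over $\Omega$. The system under study is
\begin{equation}\label{sys}
x(\xi)=f(\xi,x(\xi))+\lambda\int_\Omega\big[K_1(\xi,s,x(s))+K_2(\xi,s,x(s))u(s)\big]\,ds,
\end{equation}
where $x$, $f$ and $K_1$ take values in $\mathbb{R}^n$, and $K_2$ takes values in $\mathbb{R}^{n\times m}$. The admissible controls form the ball
\[
U_{q,r}=\{u\in L_q(\Omega;\mathbb{R}^m):\|u\|_q\leq r\}.
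\]
A trajectory generated by $u\in U_{q,r}$ is a function $x\in L_p(\Omega;\mathbb{R}^n)$ for which (\ref{sys}) holds almost everywhere (a.e.). The set of all trajectories is denoted by $\mathbf{X}_{p,r}$.

The functions $f,K_1,K_2$ are assumed measurable for each fixed value of the state variable. The next three conditions are those of \cite{hhg}. In them the $\gamma_i$ are nonnegative measurable functions, and each inequality holds for all $x,y\in\mathbb{R}^n$ when $\xi$, or $(\xi,s)$, lies outside a fixed null set.

\vspace{2mm}

\textbf{2.A.} $f(\cdot,0)\in L_p(\Omega;\mathbb{R}^n)$ and
\[
|f(\xi,x)-f(\xi,y)|\leq\gamma_0(\xi)|x-y|,\qquad \kappa_0:=\|\gamma_0\|_\infty<\infty.
\]

\textbf{2.B.} $K_1(\cdot,\cdot,0)\in L_p(\Omega\times\Omega;\mathbb{R}^n)$ and
\begin{gather*}
|K_1(\xi,s,x)-K_1(\xi,s,y)|\leq\gamma_1(\xi,s)|x-y|,\\
\kappa_1:=\Big(\int_\Omega\|\gamma_1(\xi,\cdot)\|_q^p\,d\xi\Big)^{1/p}<\infty.
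\end{gather*}

\textbf{2.C.} $K_2(\cdot,\cdot,0)\in L_p(\Omega\times\Omega;\mathbb{R}^{n\times m})$ and
\[
|K_2(\xi,s,x)-K_2(\xi,s,y)|\leq\gamma_2(\xi,s)|x-y|,\qquad \kappa_2:=\|\gamma_2\|_\infty<\infty.
\]

The smallness condition of \cite{hhg} is

\vspace{2mm}

\textbf{2.D.} $L_*:=6^{p-1}\big[\kappa_0^p+\lambda^p\kappa_1^p+\lambda^pr^p\kappa_2^p\mu(\Omega)\big]<1$.

\vspace{2mm}

\noindent We replace it by

\vspace{2mm}

\textbf{2.E.} $\ell:=\kappa_0+\lambda\kappa_1+\lambda r\kappa_2\mu(\Omega)^{1/p}<1$.

\vspace{2mm}

\noindent Condition 2.D implies 2.E, since H\"older's inequality for a sum of three terms gives
\begin{equation}\label{ell}
\ell\leq3^{1/q}\big(6^{1-p}L_*\big)^{1/p}=2^{-1/q}L_*^{1/p}.
\end{equation}
Conditions 2.A--2.C and 2.E are assumed from now on.

Denote the right-hand side of (\ref{sys}) by $(F_ux)(\xi)$, and put
\begin{align*}
a(\xi)&=\lambda\|\gamma_1(\xi,\cdot)\|_q+\lambda r\kappa_2,\\
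b(\xi)&=|f(\xi,0)|+\lambda\mu(\Omega)^{1/q}\|K_1(\xi,\cdot,0)\|_p+\lambda r\|K_2(\xi,\cdot,0)\|_p.
\end{align*}
Then $a,b\in L_p(\Omega)$ and $\kappa_0+\|a\|_p\leq\ell$. For $u\in U_{q,r}$ and $x,y\in L_p(\Omega;\mathbb{R}^n)$, Conditions 2.A--2.C and H\"older's inequality in $s$ give
\begin{equation}\label{basic}
|F_u0|\leq b,\qquad |F_ux-F_uy|\leq\kappa_0|x-y|+a\,\|x-y\|_p\quad\mbox{a.e. on }\Omega.
\end{equation}
Here the compositions are measurable because $f,K_1,K_2$ are Carath\'eodory functions. The same estimates show that the integral defining $(F_ux)(\xi)$ converges absolutely for almost every $\xi$.

We use (\ref{basic}) twice, first in norm and then pointwise.

\begin{proposition}\label{exist}
Each $u\in U_{q,r}$ generates exactly one trajectory $x_u$, and
\begin{equation}\label{res}
\|y-x_u\|_p\leq\frac{\|y-F_uy\|_p}{1-\ell}\qquad\mbox{for all }y\in L_p(\Omega;\mathbb{R}^n).
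\end{equation}
\end{proposition}

\begin{proof}
Taking norms in (\ref{basic}) shows that $F_u$ maps $L_p(\Omega;\mathbb{R}^n)$ into itself and is a contraction with constant $\ell$. By Banach's theorem it has a unique fixed point $x_u$. Finally, $\|y-x_u\|_p\leq\|y-F_uy\|_p+\ell\|y-x_u\|_p$.
\end{proof}

\begin{proposition}\label{major}
For every $u\in U_{q,r}$ we have $|x_u|\leq h$ a.e., where
\[
h=\frac1{1-\kappa_0}\Big(b+\frac{\|b\|_p}{1-\ell}\,a\Big)\in L_p(\Omega).
\]
\end{proposition}

\begin{proof}
Take $y=0$ in (\ref{res}) and in (\ref{basic}). This gives $\|x_u\|_p\leq\|b\|_p/(1-\ell)$ and
\[
|x_u|=|F_ux_u|\leq b+\kappa_0|x_u|+a\,\|x_u\|_p\quad\mbox{a.e.}
\]
Since $\kappa_0\leq\ell<1$, the claim follows.
\end{proof}

\section{Robustness of the Trajectories}

To consume the remaining resource of a control $u$ on a set $E$ means to replace $u$ by a control $v$ with $\|v\|_q=r$ which agrees with $u$ outside $E$. The next theorem covers this and every other admissible change on $E$. Put
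\[
C=\frac{2\lambda r}{1-\ell},\qquad G(\xi,s)=|K_2(\xi,s,0)|+\kappa_2h(s).
\]
The function $G$ belongs to $L_p(\Omega\times\Omega)$ and does not depend on the control. Write $K^u(\xi,s)=K_2(\xi,s,x_u(s))$ for $u\in U_{q,r}$. By Condition 2.C and Proposition \ref{major}, $|K^u|\leq G$ a.e.

\begin{theorem}\label{rob}
Assume 2.A--2.C and 2.E. If $u,v\in U_{q,r}$ agree outside a measurable set $E\subset\Omega$, then
\begin{equation}\label{main}
\|x_u-x_v\|_p\leq C\,\|G\|_{L_p(\Omega\times E)}.
\end{equation}
Consequently, for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$, independent of $u$, $v$ and $E$, such that $\mu(E)\leq\delta(\varepsilon)$ implies $\|x_u-x_v\|_p\leq\varepsilon$.
\end{theorem}

\begin{proof}
Apply (\ref{res}) to the control $v$, with $y=x_u=F_ux_u$. For any $u,v\in U_{q,r}$ this gives
\begin{equation}\label{diff}
\|x_u-x_v\|_p\leq\frac{\lambda}{1-\ell}\,\Big\|\int_\Omega K^u(\cdot,s)\,[u(s)-v(s)]\,ds\Big\|_p.
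\end{equation}
In our case $u-v$ vanishes outside $E$ and $\|u-v\|_q\leq2r$. By H\"older's inequality,
\begin{equation}\label{local}
\|x_u-x_v\|_p\leq C\,\|K^u\|_{L_p(\Omega\times E)},
\end{equation}
and (\ref{main}) follows from $|K^u|\leq G$. Since $\Omega\times E$ has measure $\mu(\Omega)\mu(E)$, the last assertion follows from the absolute continuity of the integral of $G^p$.
\end{proof}

Theorem 3.1 of \cite{hhg} is stated with a particular threshold $\delta_*(\varepsilon)$, and we now check that this threshold is covered as well. Under Condition 2.D it is chosen as follows. Let $c_*=2\lambda r\,6^{1/q}(1-L_*)^{-1/p}$. Given $\varepsilon>0$, use the density of continuous functions in $L_p$ to take a continuous $g:\Omega\times\Omega\to\mathbb{R}^{n\times m}$ with
\begin{equation}\label{t1}
c_*\|K_2(\cdot,\cdot,0)-g\|_{L_p(\Omega\times\Omega)}\leq3^{-1/p}\varepsilon.
\end{equation}
Put $M=\max|g|$, and take $\delta_*(\varepsilon)>0$ so that
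\begin{equation}\label{t2}
c_*M\big(\mu(\Omega)\delta_*(\varepsilon)\big)^{1/p}\leq3^{-1/p}\varepsilon,\qquad
c_*\kappa_2\mu(\Omega)^{1/p}\|x\|_{L_p(E)}\leq3^{-1/p}\varepsilon
\end{equation}
whenever $x\in\mathbf{X}_{p,r}$ and $\mu(E)\leq\delta_*(\varepsilon)$. Such a number exists because $\|x\|_{L_p(E)}\leq\|h\|_{L_p(E)}$. These are the requirements of \cite[(3.2) and Proposition 3.1]{hhg}, with denominators cleared and equality allowed.

\begin{corollary}\label{orig}
Assume 2.A--2.D. Then every $\delta_*(\varepsilon)$ chosen in this way can serve as $\delta(\varepsilon)$ in Theorem \ref{rob}. In particular, \cite[Theorem 3.1]{hhg} holds.
\end{corollary}

\begin{proof}
By (\ref{ell}) and the concavity of $t\mapsto t^{1/p}$,
\[
\ell+2^{-1/q}(1-L_*)^{1/p}\leq2^{-1/q}\big[L_*^{1/p}+(1-L_*)^{1/p}\big]\leq1,
\]
and therefore $C\leq3^{-1/q}c_*$. Let $\mu(E)\leq\delta_*(\varepsilon)$. Since
\[
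|K^u(\xi,s)|\leq|K_2(\xi,s,0)-g(\xi,s)|+M+\kappa_2|x_u(s)|\quad\mbox{a.e.},
\]
(\ref{t1}) and (\ref{t2}) give $c_*\|K^u\|_{L_p(\Omega\times E)}\leq3\cdot3^{-1/p}\varepsilon=3^{1/q}\varepsilon$. Now (\ref{local}) yields $\|x_u-x_v\|_p\leq\varepsilon$.
\end{proof}

Let $\mathbf{X}^*_{p,r}=\{x_u:\|u\|_q=r\}$ be the set of trajectories which use the whole resource.

\begin{theorem}\label{dens}
Assume 2.A--2.C and 2.E. Then $\mathbf{X}_{p,r}$ is the closure of $\mathbf{X}^*_{p,r}$ in $L_p(\Omega;\mathbb{R}^n)$.
\end{theorem}

\begin{proof}
Let $u\in U_{q,r}$ and $\varepsilon>0$. Take a measurable set $E\subset\Omega$ with $0<\mu(E)\leq\delta(\varepsilon)$ and a unit vector $e\in\mathbb{R}^m$. Define $v=u$ outside $E$ and
\[
v=\Big(\frac{r^q-\int_{\Omega\setminus E}|u(s)|^q\,ds}{\mu(E)}\Big)^{1/q}e\quad\mbox{on }E.
\]
Then $\|v\|_q=r$, and $\|x_u-x_v\|_p\leq\varepsilon$ by Theorem \ref{rob}. Thus $\mathbf{X}^*_{p,r}$ is dense in $\mathbf{X}_{p,r}$.

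It remains to show that $\mathbf{X}_{p,r}$ is closed. Let $u_j\in U_{q,r}$ and $x_{u_j}\to y$ in $L_p$. Since $L_q$ is reflexive, after passing to a subsequence $u_j$ converges weakly to some $u\in U_{q,r}$. For almost every $\xi$ we have $K^u(\xi,\cdot)\in L_p$, so
\[
\int_\Omega K^u(\xi,s)\,[u(s)-u_j(s)]\,ds\to0.
\]
These integrals are bounded in norm by $2r\|G(\xi,\cdot)\|_p$, which is a $p$-integrable function of $\xi$. Dominated convergence and (\ref{diff}) give $x_{u_j}\to x_u$. Hence $y=x_u\in\mathbf{X}_{p,r}$.
\end{proof}

Since a nonempty set is at Hausdorff distance zero from its closure, we also obtain the last statement of \cite{hhg}.

\begin{corollary}
Under 2.A--2.C and 2.E, the Hausdorff distance between $\mathbf{X}_{p,r}$ and $\mathbf{X}^*_{p,r}$ in $L_p(\Omega;\mathbb{R}^n)$ is zero.
\end{corollary}

\begin{thebibliography}{9}

\bibitem{hhg} Huseyin N., Huseyin A., Guseinov Kh.G. On the robustness of the integrable trajectories of the control systems with limited control resources. Arch. Control Sci. 2023. V.33. No.3. P.527--537. arXiv:2105.05967.

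\bibitem{hhg21} Huseyin N., Huseyin A., Guseinov Kh.G. On the robustness property of a control system described by an Urysohn type integral equation. Tr. Inst. Mat. Mekh. UrO RAN. 2021. V.27. No.3. P.263--270.

\bibitem{hhg22} Huseyin N., Huseyin A., Guseinov Kh.G. On the properties of the set of trajectories of nonlinear control systems with integral constraints on the control functions. Tr. Inst. Mat. Mekh. UrO RAN. 2022. V.28. No.3. P.274--284.

\bibitem{ah22} Huseyin A. On the $p$-integrable trajectories of the nonlinear control system described by the Urysohn-type integral equation. Open Math. 2022. doi:10.1515/math-2022-0494.

\bibitem{hh23} Huseyin N., Huseyin A. On the robustness of continuous trajectories of the nonlinear control system described by an integral equation. J. Korean Soc. Math. Educ. Ser. B Pure Appl. Math. 2023. V.30. No.2. P.191--201.

\bibitem{hus} Huseyin N. On the properties of the set of $p$-integrable trajectories of the control system with limited control resources. Internat. J. Control. 2020. V.93. No.8. P.1810--1816.

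\bibitem{dirr} Dirr G. Compactness of fixed point maps and the Ball--Marsden--Slemrod conjecture. 2021. arXiv:2111.10460.

\bibitem{bms} Ball J.M., Marsden J.E., Slemrod M. Controllability for distributed bilinear systems. SIAM J. Control Optim. 1982. V.20. No.4. P.575--597.

\end{thebibliography}

\end{document}
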